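# Optimal rates via temporal scaling and Tikhonov approximation of a first-order scheme with few inertial steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, a rescaled gradient flow with a Tikhonov term converges as fast as an inertial system. We determine what remains of this equivalence when gradient evaluations are counted. A method makes $N$ evaluations in $K$ stages. Within a stage it follows the explicit first-order scheme, with arbitrary time scaling and bounded total Tikhonov weight. Between stages it may use momentum or any other deterministic operation. On smooth convex functions, the optimal worst-case error is of order $K^{-2}(N/K)^{-p}$, where $p=\log_2(1+\sqrt2)$, up to an arbitrarily small power of $N/K$. Hence Nesterov's rate is attainable exactly when $K$ is proportional to $N$. For a single run of any duration with a nonincreasing Tikhonov parameter, the optimal exponent is $p$, whatever averaging is applied to the iterates.

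## 1 Introduction

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space and $f:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. We assume that the problem

$$\min\{f(x):x\in\mathcal H\}\tag{P}$$

is solvable, and write $x^*$ for its solution of least norm. Bagy, Chbani and Riahi [4] associate with (P) the system

$$\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0.\tag{1}$$

Under growth conditions on $\beta$, they prove that $f(x(t))-\min f=o(1/\beta(t))$ and that $x(t)\to x^*$ strongly. They observe that these are the rates known for costlier second-order systems. This raises the question of how much inertia is really needed.

A change of time produces any rate in (1), so the question must be asked in terms of gradient evaluations. The explicit Euler scheme for (1), with the Tikhonov term centred at $z$, is

$$x_{k+1}=x_k-\beta_k\nabla f(x_k)-c_k(x_k-z),\qquad \beta_k,c_k\ge0.\tag{2}$$

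We let a method make $N$ evaluations in $K$ runs of (2), each with $\sum c_k\le1$, and do anything it likes between runs. Let $\mathcal E(N,K)$ be the best normalized worst-case error of such methods. Put

$$\rho=1+\sqrt2,\qquad p=\log_2\rho=1.2715\ldots$$

Our aim is to prove that, for every $\eta>0$ and all $1\le K\le N$,

$$\frac{\kappa_\eta}{K^2}\Big(\frac KN\Big)^{p+\eta}\ \le\ \mathcal E(N,K)\ \le\ \frac5{K^2}\Big(\frac KN\Big)^{p},\tag{3}$$

where $\kappa_\eta>0$ depends only on $\eta$.

Let us place this among earlier results. Attouch and Cominetti [3] showed that a slowly vanishing Tikhonov term selects $x^*$. Attouch, Boţ and Nguyen [2] derive inertial dynamics from the gradient flow by time scaling and averaging. Ushiyama, Sato and Matsuo [15] show that linear stability cancels the gain of time scaling for a fixed explicit integrator.

For $K=N$, our class contains every deterministic first-order method, and the order $N^{-2}$ is classical [13, 14]. At the other end, Altschuler and Parrilo [1] obtained $O(N^{-p})$ for gradient descent with their silver stepsizes. After work of Ma and Chen [12] and of Jung, Cho and Yun [10], Ye and Liu [16] proved this exponent optimal. Jeong and Hong [9], extending a bound of Li, obtained the sharp order for arbitrary real stepsizes. These lower bounds concern one predetermined run of plain gradient descent. We know of no earlier determination of the exponent for a varying Tikhonov term, or for $1\ll K\ll N$.

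From [10, 12, 16] we borrow the idea of a chain of functions that passes an overshoot from one coordinate to the next. Turning the gradient just before a long step is an idea of [16]. The outer construction is a smoothed maximum, as in [8, 13]. Two ingredients are new:

- A chain that survives the Tikhonov contraction and offsets, at every iterate, the descent along a linear function, up to a controlled amount.
- A fixed-point argument that inserts this chain into the maximum. It is needed because the effective stepsizes depend on the chain, while the chain must be fitted to those stepsizes.

Section 2 proves (3), together with its counterpart for a single run of any duration. Section 3 treats two particular cases. Section 4 attains the exponent $p$ together with strong convergence to $x^*$. Section 5 discusses the scope of the results, and the Appendix proves two auxiliary lemmas.

## 2 Convergence rates for the implemented discrete system

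We work with the functions satisfying

$$(\mathbf H_f)\qquad f\text{ is convex},\quad \nabla f\text{ is }L\text{-Lipschitz},\quad f\text{ has a minimizer of norm at most }R.$$

A *stage of length $n$* is specified by $x_0,z\in\mathcal H$ and nonnegative numbers $(\beta_k,c_k)_{0\le k\le n-2}$. It evaluates $f$ and $\nabla f$ at the points $x_0,\dots,x_{n-1}$ given by (2). We consider two conditions on a stage:

$$(\mathbf H_c)\qquad \textstyle\sum_kc_k\le1;$$

$$(\mathbf H_\beta)\qquad c_k=\epsilon_k\beta_k<1,\ \text{ with }\epsilon_k\ge0\text{ nonincreasing}.$$

An *$(N,K)$-method* performs at most $K$ stages satisfying $(\mathbf H_c)$, of total length at most $N$, and returns a point $\hat x$. The data of each stage, and $\hat x$, are arbitrary deterministic functions of $L$, $R$ and all earlier evaluations. Define

$$\mathcal E(N,K)=\inf_{(N,K)\text{-methods}}\ \sup_{f\text{ satisfying }(\mathbf H_f)}\frac{f(\hat x)-\min f}{LR^2}.$$

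**An auxiliary iteration.** It suffices to treat $\eta\in(0,1/2]$. Put $q=p+\eta/2$ and $\gamma=4^{p-q}<1$. The constants $C_0,C_1,\dots$ depend only on $\eta$.

Let $n\le m$ be positive integers. We call $0,\dots,n-1$ *times* and $0,\dots,n-2$ *steps*. Fix $a_k\in(0,1]$, $h_k\ge0$ and $\mu_k\in[1,2]$. The *orbit* of a finite convex function $Q$ on a Euclidean space is defined by

$$v_k=u_k-\mu_kg_k,\qquad g_k\in\partial Q(v_k),\qquad u_{k+1}=a_ku_k-h_kg_k.\tag{4}$$

Thus $v_k=\operatorname{prox}_{\mu_kQ}(u_k)$ is unique and depends continuously on the data. Unless stated otherwise, $u_0=0$.

Given convex Lipschitz functions $Q_s$ and weights $\omega_s\ge0$, their *superposition* on the product space is

$$Q\big((u^s)_s\big)=\sum_s\omega_sQ_s\big(u^s/\sqrt{\omega_s}\big),\tag{5}$$

where terms with $\omega_s=0$ are zero. It is jointly continuous in $(\omega,u)$. Its orbit consists of the individual orbits multiplied by $\sqrt{\omega_s}$. Hence $Q(v_k)$ is the $\omega$-weighted sum of the individual values.

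Set

$$d_k=\prod_{i<k}a_i^{-1},\qquad w_k=d_{k+1}h_k,\qquad W_k=\sum_{i<k}w_i,\qquad s_{jl}=\sum_{j<i<l}w_i,$$

$$M_k=W_k/d_k,\qquad \bar M_k=\max_{i\le k}M_i.$$

Then $d_{k+1}u_{k+1}=d_ku_k-w_kg_k$ and $M_{k+1}=a_kM_k+h_k$. So $M_k$ is the displacement caused by a constant unit gradient. In Lemmas 2–4 we assume

$$(\mathbf H_M)\qquad\sum_{i<k}(M_i-M_{i+1})_+\le\tfrac14\bar M_k\quad\text{for all }k.$$

This implies $M_k\ge\frac34\bar M_k$. Say that a step $j$ *covers* a time $k$ if $k>j$ and $W_k<2W_{j+1}$. In that case

$$d_k\le3d_{j+1},\qquad M_k\le2M_{j+1}.\tag{6}$$

The first lemma converts a displacement in one coordinate into a push in the next.

**Lemma 1.** *There is $C_0\ge6$ with the following property. Let $j<l$ be steps, and let $\delta>0$, $\tau\ge0$ and $x\in\mathbb R$ satisfy*

$$d_{j+1}x\ge\tau d_l+\delta(s_{jl}+C_0d_l).$$

*Then there is a convex Lipschitz function $\Phi\ge0$ on $\mathbb R^2$ such that:*

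*i) $\Phi(x',0)=0$ for $x'\le\tau$, and $\Phi(x',y')$ does not depend on $y'$ for $y'\ge C_0\delta$;*

*ii) the orbit $(x_k,y_k)$ starting from $(x,0)$ at time $j+1$ has $v_k\in(\tau,\infty)\times(-\infty,C_0\delta]$ for $j<k\le l$, and $y_{l+1}\ge\gamma\delta h_l$.*

*Proof.* By scaling, take $\delta=1$. Choose $\xi\in(0,1)$ with $(\xi\gamma)^2+(\gamma+\xi)^2=1$. Let $\sigma$ be the support function of

$$\mathcal C=\{(\alpha,\nu):\ \nu\ge0,\ \alpha\ge\xi\nu,\ \alpha^2+(\nu+\xi)^2\le1\}.$$

This set contains $0$ and lies in $[0,1]^2$. We take $\Phi(x',y')=\sigma(x'-X,\,Y-y')$, with $X,Y$ to be chosen.

Write $\chi_k=x_k-X$ and $\psi_k=Y-y_k$. The orbit is

$$x_{k+1}=a_kx_k-h_k\alpha_k,\qquad y_{k+1}=a_ky_k+h_k\nu_k,$$

where $(\alpha_k,\nu_k)$ is the unique point of $\mathcal C$ at which $(\chi_k-\mu_k\alpha_k,\ \psi_k-\mu_k\nu_k)$ is normal to $\mathcal C$. Put

$$(\chi^*,\psi^*)=\mu_l(\xi\gamma,\gamma)+\frac4{\xi\gamma}(\xi\gamma,\gamma+\xi).$$

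Then $4\le\chi^*\le6$ and $0<\psi^*\le C_1:=2+4/(\xi\gamma)$.

The map $(X,Y)\mapsto(x_l-\chi^*,\,y_l+\psi^*)$ is continuous and bounded. We choose a fixed point, which exists by Brouwer's theorem. Then $(\chi_l,\psi_l)=(\chi^*,\psi^*)$, so $(\alpha_l,\nu_l)=(\xi\gamma,\gamma)$. Since $y_k\ge0$, we get $y_{l+1}\ge\gamma h_l$.

The sequence $d_kx_k$ is nonincreasing, and the hypothesis gives $x_l\ge\tau+C_0$. Thus $x_k>0$ up to time $l$, and for $j<k<l$,

$$\chi_k\ge\chi_{k+1}+h_k\alpha_k\ge4,\qquad\psi_k\le\psi_{k+1}+h_k\nu_k.$$

Put $r_k=(\psi_k)_+/\chi_k$ and $Z_k=C_1+\sum_{k\le i<l}h_i\nu_i$, so that $\psi_k\le Z_k$. We claim that

$$r_{k+1}-r_k\ge\frac{\xi^2h_k\nu_k}{4Z_{k+1}}\ge\frac{\xi^2}4\ln\frac{Z_k}{Z_{k+1}}.$$

This is clear if $\nu_k=0$. If $\nu_k>0$, the normal cone is contained in the cone generated by $(\alpha_k,\nu_k+\xi)$ and $(-1,\xi)$. Therefore

$$\alpha_k(\psi_k-\mu_k\nu_k)\ge(\nu_k+\xi)(\chi_k-\mu_k\alpha_k).$$

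As $\mu_k\alpha_k\le\chi_k/2$, this gives $r_k\alpha_k\ge\nu_k+\xi/2$. Hence $r_k\ge\xi/2$ and

$$\psi_{k+1}\ge r_k(\chi_k-h_k\alpha_k)+\xi h_k/2\ge r_k\chi_{k+1}+\xi h_k/2.$$

In particular $r_{k+1}\ge\xi/2$, so $\chi_{k+1}\le2Z_{k+1}/\xi$. Dividing the last display by $\chi_{k+1}$ proves the claim.

Summing the claim and using $r_l\le C_1/4$ gives $Z_{j+1}\le C_2:=C_1e^{C_1/\xi^2}$. Thus $y_k\le C_2-C_1$ for $k\le l$, and $0\le Y\le C_2$.

Take $C_0=6+C_2/\xi$, so that $X\ge\tau+Y/\xi$. The first assertion of i) follows from $\alpha\ge\xi\nu$ on $\mathcal C$. The second holds because $(\alpha,\nu)\in\mathcal C$ implies $(\alpha,0)\in\mathcal C$. Finally, $x_k-\mu_k\alpha_k\ge X+2>\tau$ and $y_k+\mu_k\nu_k\le C_2\le C_0$, which completes ii). ∎

**Chains.** Consider steps $j_0<\dots<j_r$ and numbers $\delta_1,\dots,\delta_r>0$. Put

$$I_0=W_{j_0+1},\quad\tau_0=\bar M_{j_0}+2,\qquad I_i=\gamma\delta_iw_{j_i},\quad\tau_i=C_0\delta_i\quad(i\ge1).$$

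These data form a *chain ending at $j_r$* if

$$\delta_i\big(s_{j_{i-1}j_i}+C_0d_{j_i}\big)\le I_{i-1}-\tau_{i-1}d_{j_i}\qquad(1\le i\le r).\tag{7}$$

Its *amplitude* is $D=I_r-3\tau_rd_{j_r+1}$, and its *strength* is $\theta=D/W_{j_r+1}$. We also fix

$$C_3=3C_0/\gamma,\qquad S=120\,C_3\,m^{p+\eta}/\gamma.$$

**Lemma 2.** *Suppose a chain ends at $j$, has strength $\theta>0$, and $\bar M_{j+1}\ge2S$. Then there is a convex Lipschitz function $Q\ge0$ that has $Q(0)=\tau_0$, vanishes at a point of norm $\tau_0$, and satisfies*

$$Q(v_k)\ge\theta^2M_k/16\quad\text{at every time }k\text{ covered by }j.$$

*Proof.* On $\mathbb R^{r+1}$, with coordinates $u^0,\dots,u^r$, take

$$Q(u)=(\tau_0-u^0)_++\sum_{i=1}^r\Phi_i(u^{i-1},u^i)+\frac\theta4(u^r-\tau_r)_+.$$

The $\Phi_i$ are given successively by Lemma 1, with steps $j_{i-1}<j_i$ and parameters $\delta_i,\tau_{i-1}$. The starting value $x$ is $M_{j_0+1}$ for $i=1$. For $i>1$ it is the final $y$-value of the preceding planar orbit. In both cases $d_{j_{i-1}+1}x\ge I_{i-1}$, so (7) gives the hypothesis of Lemma 1. By i), $Q(0)=\tau_0$ and $Q(\tau_0,0,\dots,0)=0$.

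We identify the orbit by exhibiting a solution of (4).

For $k\le j_0$, take $u_k=(M_k,0,\dots,0)$ and $g_k=(-1,0,\dots,0)$. This is valid because $v_k^0\le\tau_0$, and all terms but the first attain their minimum at $v_k$.

For $j_{i-1}<k\le j_i$, let the coordinates $i-1,i$ follow the planar orbit of $\Phi_i$, and let the higher coordinates be zero. The terms after $\Phi_i$ vanish at $v_k$, since $v_k^i\le\tau_i$. The terms before $\Phi_i$ do not depend on $u^{i-1}$ on the open half-space $u^{i-1}>\tau_{i-1}$, which contains $v_k$. The lower coordinates therefore solve a separate proximal problem and do not affect the others.

For covered times $k$, the same argument applies to the last term, provided $v_k^r>\tau_r$. This holds inductively. Indeed, $s_{jk}<W_{j+1}$ and $2d_k\le6d_{j+1}\le W_{j+1}$, so

$$d_k(v_k^r-\tau_r)\ge D-\frac\theta4(s_{jk}+2d_k)\ge\frac D2.$$

Consequently $Q(v_k)\ge\theta^2W_{j+1}/(8d_k)\ge\theta^2M_k/16$. ∎

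Once $M_k$ exceeds the scale $S$, chains can be strengthened despite the contraction.

**Lemma 3.** *Under the assumptions of Lemma 2, suppose that some time after $j$ is not covered by $j$. Then the chain extends to one that ends at a step covered by $j$ and has strength at least $2m^{\eta/2}\theta$.*

*Proof.* Let $k$ be the first uncovered time after $j$. For $j<i<k$, put

$$b_i=\frac{(w_i-C_3d_{i+1})_+}{3C_3d_{j+1}}.$$

Suppose an extension ends at $i\in[j,k)$ with amplitude $D'>0$. Let $i<l<k$ with $b_l>0$. By (6) and (7), we may append $l$ with $\delta=D'/(s_{il}+C_0d_l)$. The new amplitude is $\gamma\delta(w_l-C_3d_{l+1})$. By (6) again, the amplitude has been multiplied by at least

$$\frac{\gamma b_l}{l-i+\sum_{i<t<l}b_t}.$$

Choosing intermediate steps by Lemma 8 of the Appendix, we can therefore pass from $i$ to $l$ with a factor at least $\gamma b_l/(l-i)^q$.

Since $d_k\le4W_k/(3S)$,

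$$\sum_{j<i<k}b_i\ge\frac{W_k/2-C_3md_k}{3C_3d_{j+1}}\ge\frac{W_k}{12C_3d_{j+1}}.$$

Also $\sum_{t\ge1}t^{-q}<5$. Hence, for some $t\ge1$, the $t$ largest $b_i$ are all at least $W_k/(60C_3d_{j+1}t^q)$.

Visit these $t$ steps in increasing order. Their spacings, starting from $j$, sum to at most $m$, so their product is at most $(m/t)^t$. The amplitude is thus multiplied by at least

$$\Big(\frac{\gamma W_k}{60C_3d_{j+1}m^q}\Big)^t\ge2m^{\eta/2}\frac{W_k}{W_{j+1}},$$

where we used $M_{j+1}\ge S$. The new end $j'$ has $W_{j'+1}\le W_k$, which proves the lemma. ∎

A linear function of unit slope decreases by $M_k$ along the iteration. The next lemma offsets this decrease at all times at once.

**Lemma 4.** *Let $B=C_4m^{p+\eta}$, with $C_4\ge1$ large enough. Under $(\mathbf H_M)$, there is a convex Lipschitz function $Q\ge0$ that vanishes at a point of norm at most $B$ and satisfies*

$$Q(0)\le B,\qquad Q(v_k)\ge M_k-B\quad\text{for all }k.\tag{8}$$

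*Proof.* Choose an integer $t_0$, depending only on $\eta$, such that $(2m^{\eta/2})^{t_0}\ge15000\,S$ for all $m\ge1$. Put $C_5=15000\cdot24^{t_0}$. If $\bar M_{n-1}\le C_5S$, take $Q=0$. Assume from now on that $\bar M_{n-1}>C_5S$.

*Step 1: there is a chain of strength at least $1/2$ whose end $j$ satisfies $\bar M_j\le C_5S$ and $\bar M_{j+1}\ge2S$.*

Suppose first that some step $j$ has $\bar M_j\le C_5S$ and $M_{j+1}\ge12\max(\bar M_j,S)$. The chain consisting of $j$ alone then has strength $1-3(\bar M_j+2)/M_{j+1}\ge1/2$. Otherwise,

$$\bar M_{k+1}\le12\max(\bar M_k,S)\quad\text{whenever }\bar M_k\le C_5S.\tag{9}$$

Call a step *long* if $h_k\ge2C_3$. The other steps increase $\bar M$ by at most $S$ in total. Let $i$ and $i'$ be the first long steps with $\bar M_i\ge2S$ and $\bar M_{i'}\ge100S$, respectively. By (9) they exist, and $\bar M_i\le25S$, $\bar M_{i'}\le1201S$.

Some consecutive long steps $j<l$ in $[i,i']$ satisfy

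$$M_l>\bar M_j+3C_3(l-j).\tag{10}$$

If not, every such pair would satisfy

$$\bar M_l\le\bar M_j+3C_3(l-j)+\sum_{j\le k<l}(M_k-M_{k+1})_+.$$

Summing and using $(\mathbf H_M)$ would give $\frac34\bar M_{i'}\le26S$, a contradiction.

For the pair in (10), we have $s_{jl}\le2C_3(l-j-1)d_l$. Therefore

$$W_{j+1}-(\bar M_j+2)d_l\ge C_3(l-j)d_l\ge\tfrac12(s_{jl}+C_0d_l).$$

So $(j,l)$ is a chain with $\delta_1=1/2$. Since $l$ is long, its amplitude is at least $d_{l+1}$. By (9), $\bar M_{l+1}\le15000S$, so its strength is at least $1/(15000S)$.

Apply Lemma 3 exactly $t_0$ times. By (6) and (9), each application multiplies the value of $\bar M$ just after the end of the chain by at most $24$. Each application is possible because a later time with $M_k>C_5S$ remains uncovered. The resulting chain has the required properties.

*Step 2: superposition.* Starting from this chain, apply Lemma 3 as long as possible. We obtain finitely many chains, indexed by $t\ge0$, with strengths at least $2^{t-1}$ and the same $\tau_0\le C_5S+2$. Their ends cover every time after the end of the first chain.

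Superpose the functions of Lemma 2 with weights $64\cdot4^{-t}$. Then $Q(v_k)\ge M_k$ at all these times, while $M_k\le C_5S$ at the earlier ones. The weights sum to less than $86$. Hence $Q(0)\le86\tau_0$, and $Q$ vanishes at a point of norm at most $\sqrt{86}\,\tau_0$. Any $B\ge86(C_5S+2)$ is suitable. ∎

**Theorem 5.** *For every $\eta>0$ there is $\kappa_\eta>0$ such that:*

*i) the bounds (3) hold for all integers $1\le K\le N$;*

*ii) for every single stage of length $N$ satisfying $(\mathbf H_\beta)$, with no restriction on $\sum c_k$, and every deterministic rule producing $\hat x$ from its evaluations, some $f$ satisfying $(\mathbf H_f)$ has*

$$f(\hat x)-\min f\ge\kappa_\eta LR^2N^{-p-\eta}.$$

*Proof.* By scaling, we may take $L=1$ and fix any convenient $R>0$.

*Step 1: the upper bound.* Let $2^i$ be the largest power of two not exceeding $N/K$. Then $U:=\rho^i\ge\rho^{-1}(N/K)^p$. We use the block $\pi_i$ and the function $\tilde f$ of Lemma 9, with the outer extrapolation of [5, 7].

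Put $t_j=2/(j+1)$ and $y_0=z_0=0$. Stage $j$ performs the gradient steps $\pi_i$ from

$$x^{(j)}=(1-t_j)y_{j-1}+t_jz_{j-1}.$$

Call the result $y_j$, and set $z_j=z_{j-1}+(y_j-x^{(j)})/t_j$.

Let $\Delta_j=\tilde f(y_j)-\min f\ge0$ for $j\ge1$. Apply (14) at the point $(1-t_j)y_{j-1}+t_jx^*$ and use the convexity of $\tilde f$. This gives

$$\frac U{t_j^2}\Delta_j+\frac12\|z_j-x^*\|^2\le\frac{U(1-t_j)}{t_j^2}\Delta_{j-1}+\frac12\|z_{j-1}-x^*\|^2,$$

where the first term on the right is absent for $j=1$. Since $(1-t_j)t_j^{-2}\le t_{j-1}^{-2}$,

$$f(y_K)-\min f\le\frac{2R^2}{U(K+1)^2}.$$

As $2\rho<5$, the upper bound follows.

*Step 2: preparing the lower bound.* Put $m=\lceil N/K\rceil$. A stage may be cut at any step, since the next iterate is an admissible starting point for a new stage. At most three cuts per stage ensure $\sum c_k\le1/4$. At most $K$ further cuts ensure that all lengths are at most $m$. After adding dummy stages, we may assume there are exactly $J=5K$ such stages.

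Take $B$ from Lemma 4, and put

$$H=4B(J+1),\qquad R^2=5(J+1)H^2.$$

We write $\operatorname{env}G(x)=\min_y\{G(y)+\frac12\|x-y\|^2\}$ for the Moreau envelope. It is convex, has a $1$-Lipschitz gradient, and has the same minimum and minimizers as $G$.

We construct differentiable convex functions $P_1,\dots,P_J$, acting on mutually orthogonal finite-dimensional subspaces $E_j$. Stage $j$ is answered with $\operatorname{env}G_j$, where $G_j=\max_{i\le j}P_i$.

*Step 3: constructing $P_j$.* Once the earlier stages have been answered, the data of stage $j$ are known. Let $n$ be its length. For $\lambda\in[0,1]^n$, consider (4) with

$$a_k=1-c_k,\qquad h_k=\lambda_k\beta_k,\qquad\mu_k=1+\lambda_k.\tag{11}$$

Condition $(\mathbf H_M)$ holds because $M_k-M_{k+1}\le c_kM_k$.

For each $\lambda$, Lemma 4 supplies a function $Q$. By continuity, this same function satisfies $Q(v_k)\ge M_k-2B$ for all nearby parameters. Take a finite subcover of $[0,1]^n$ and a subordinate continuous partition of unity, and use the latter as the weights in (5).

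This gives convex functions $Q^\lambda\ge0$ on a fixed Euclidean space $V_j$, jointly continuous in $\lambda$ and the argument. Each has $Q^\lambda(0)\le B$ and a zero of norm at most $B$. Along its orbit with parameters (11), it satisfies $Q^\lambda(v_k)\ge M_k-2B$.

Embed $E_j=\mathbb Re_j\oplus V_j$ isometrically in $\mathcal H$, with $\|e_j\|=1$. Choose it orthogonal to the earlier subspaces, to all earlier query points, and to the current $x_0$ and $z$. Let $\Pi_j$ be the projection onto $V_j$, and set

$$P_j^\lambda(x)=-4Bj-\langle e_j,x\rangle+\operatorname{env}Q^\lambda(\Pi_jx),\qquad G_j^\lambda=\max(P_1,\dots,P_{j-1},P_j^\lambda).$$

Run stage $j$ on $\operatorname{env}G_j^\lambda$, and let $y_k=\operatorname{prox}_{G_j^\lambda}(x_k)$. The gradient $x_k-y_k$ is a convex combination of the gradients of the pieces at $y_k$. By orthogonality, the weight of the last piece is

$$\hat\lambda_k=\langle e_j,y_k-x_k\rangle\in[0,1].$$

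In finite dimension, the proximal points of a jointly continuous family of convex functions vary continuously. Thus $\lambda\mapsto\hat\lambda$ is a continuous self-map of $[0,1]^n$. Fix $\lambda=\hat\lambda$ by Brouwer's theorem, and put $P_j=P_j^\lambda$.

For this $\lambda$, we have $\langle e_j,x_k\rangle=M_k$ and $\langle e_j,y_k\rangle=M_k+\lambda_k$. Set $u_k=\Pi_jx_k$ and $g_k=\nabla\operatorname{env}Q^\lambda(\Pi_jy_k)$. Then

$$\Pi_jy_k=u_k-\lambda_kg_k,\qquad g_k\in\partial Q^\lambda\big(u_k-(1+\lambda_k)g_k\big),\qquad u_{k+1}=a_ku_k-h_kg_k.$$

This is exactly the orbit for which $Q^\lambda$ was built. Moreover, $\operatorname{env}Q^\lambda(\Pi_jy_k)\ge Q^\lambda(v_k)$. Hence

$$G_j(y_k)\ge-4Bj-(M_k+1)+(M_k-2B)\ge-4Bj-3B.\tag{12}$$

*Step 4: conclusion of i).* After stage $J$, the output $\hat x$ is known. Choose a unit vector $e$ orthogonal to $\hat x$, to every query point and to every $E_j$. Define

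$$G(x)=\max\{G_J(x),\ -H-\langle e,x\rangle,\ -2H\},\qquad f=\operatorname{env}G.$$

A point $y_k$ from stage $j$ is orthogonal to $e$ and to every $E_i$ with $i>j$. So every piece added after stage $j$ has value at most $-4B(j+1)+B$ there. By (12), $G(y_k)=G_j(y_k)$. Since $G\ge G_j$, the point $y_k$ is also $\operatorname{prox}_G(x_k)$. Thus all the answers given are the true values and gradients of $f$.

Let $u_j^*\in V_j$ be a zero, of norm at most $B$, of the function $Q^\lambda$ used at stage $j$. Then $G$ attains its minimum $-2H$ at

$$2He+\sum_{j\le J}(2He_j+u_j^*),$$

which has norm at most $R$. Comparison with the affine piece gives $f(\hat x)\ge-H-\frac12$. Therefore

$$\frac{f(\hat x)-\min f}{R^2}\ge\frac{H}{2R^2}=\frac1{40B(J+1)^2}.\tag{13}$$

Since $J=5K$ and $m\le2N/K$, this proves i).

*Step 5: proof of ii).* Take $J=1$ and $m=N$, without cutting the stage. There is only one piece, so $\lambda_k=1$ for all $k$ and no fixed point is needed. Under $(\mathbf H_\beta)$, induction gives

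$$1-\epsilon_{k+1}M_{k+1}\ge1-\epsilon_kM_{k+1}=(1-c_k)(1-\epsilon_kM_k)\ge0.$$

Hence $M_{k+1}-M_k=\beta_k(1-\epsilon_kM_k)\ge0$, and $(\mathbf H_M)$ holds. Use the function of Lemma 4 directly in Steps 3 and 4. Then (13) gives the result. ∎

## 3 Particular cases on the choice of $K$

### 3.1 Case of a single run

Let $\beta$ be positive and nondecreasing. This includes the power, logarithmic and exponential schedules of [4]. Apply the explicit Euler method to (1) on any predetermined grid with $c(t_{k+1}-t_k)<1$. Then $(\mathbf H_\beta)$ holds with $\epsilon_k=c/\beta(t_k)$, and Theorem 5 ii) yields the following.

**Corollary 6.** *Suppose that a point computed from $N$ evaluations of this scheme has error at most $CR^2/\beta(T)$ for every $f$ satisfying $(\mathbf H_f)$. Then, for every $\eta>0$,*

$$N\ge\big(\kappa_\eta L\beta(T)/C\big)^{1/(p+\eta)}.$$

Here $1/p=0.786\ldots$, whereas Nesterov's method reaches the same accuracy with exponent $1/2$. No averaging of the computed trajectory closes this gap.

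### 3.2 Case of a growing number of stages

**Corollary 7.** *For $0\le\vartheta\le1$,*

$$\mathcal E(N,\lceil N^\vartheta\rceil)=N^{-p-(2-p)\vartheta+o(1)}.$$

*Moreover, for $1\le K_N\le N$, one has $\mathcal E(N,K_N)=O(N^{-2})$ if and only if $\liminf K_N/N>0$.*

*Proof.* By (3),

$$\kappa_\eta(N/K)^{2-p-\eta}\le N^2\mathcal E(N,K)\le5(N/K)^{2-p}.$$

Let $\eta\downarrow0$ for the first statement, and take $\eta=1/2$ for the second. ∎

Longer stages can also be accounted for. A method with $K$ stages and total Tikhonov weight $\Theta=\sum c_k$ can be cut into at most $K+\lfloor\Theta\rfloor$ stages satisfying $(\mathbf H_c)$. The lower bound then holds with $\min(N,K+\lfloor\Theta\rfloor)$ in place of $K$. This covers accelerated proximal point methods [7, 11] whose subproblems are solved by gradient steps scheduled at the start of each inner loop.

## 4 Example attaining the optimal exponent

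The exponent in Theorem 5 ii) is compatible with selection of the minimum norm solution.

**Example.** Let $z_i$ be the minimizer of

$$\varphi_i(x)=\frac{f(x)}{2L}+\frac{\rho^{-i}}4\|x\|^2.$$

Start from any $y_{-1}$, and obtain $y_i$ from $y_{i-1}$ by applying the block $\pi_i$ of Lemma 9 to $\varphi_i$. This is a single run of (2) centred at $0$, with $\epsilon_k=L\rho^{-i}$ and $c_k\le1/2$ in block $i$. It satisfies $(\mathbf H_\beta)$, and $y_i=x_N$ for $N=2^{i+1}-1$.

The gradient of $\varphi_i$ is $1$-Lipschitz, so (14) gives

$$\rho^i\big(\varphi_i(y_i)-\min\varphi_i\big)+\tfrac12\|y_i-z_i\|^2+\tfrac12\rho^{2i}\|\nabla\varphi_i(y_i)\|^2\le\tfrac12\|y_{i-1}-z_i\|^2.$$

By strong convexity, the first term is at least $\frac14\|y_i-z_i\|^2$. Hence

$$\|y_i-z_i\|\le\sqrt{2/3}\,\big(\|y_{i-1}-z_{i-1}\|+\|z_i-z_{i-1}\|\big).$$

The Tikhonov minimizers $z_i$ converge strongly to $x^*$, so $y_i\to x^*$. Every term of the first inequality therefore tends to zero. Now

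$$f(y_i)-\min f\le2L\big(\varphi_i(y_i)-\min\varphi_i\big)+\tfrac12L\rho^{-i}\big(\|x^*\|^2-\|y_i\|^2\big),$$

and $\nabla f(y_i)=2L\nabla\varphi_i(y_i)-L\rho^{-i}y_i$. Thus, along $N=2^{i+1}-1$, every fixed $f$ satisfies

$$x_N\to x^*\text{ strongly},\qquad f(x_N)-\min f=o(N^{-p}),\qquad\|\nabla f(x_N)\|=O(N^{-p}).$$

## 5 Discussion and Conclusion

First-order and inertial systems share their rates in continuous time, but not their cost. In the worst case, $m$ explicit steps are worth about one proximal step of size $m^p/L$, and $K$ such steps can be combined with the gain $K^2$. The Tikhonov term selects the minimum norm solution without changing the exponent.

The result has three limits:

- The exponents in (3) are exact, but the two bounds differ by a factor of order $(N/K)^\eta$. For plain gradient descent this loss is known to be removable [9].
- Theorem 5 ii) removes the bound on $\sum c_k$ only for one run with a nonincreasing parameter. We do not know whether the charge $\Theta$ in Section 3.2 is needed in other cases.
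- Methods are deterministic, and their coefficients are nonnegative and fixed at the start of each stage. Revising the coefficients counts as a new stage.

## Appendix

The first lemma is a version of the optimization over chains behind the lower bounds of [10, 16]. We claim no novelty for it, and prove the form used above.

**Lemma 8.** *Let $q\ge p$, $\gamma=4^{p-q}$ and $b_1,\dots,b_{n-1}\ge0$. Put $\Sigma(i,l)=l-i+\sum_{i<t<l}b_t$. For $T=\{t_1<\dots<t_r\}\subset\{1,\dots,n-1\}$, with $t_0=0$ and $t_{r+1}=n$, let*

$$\Psi(T)=\frac{\prod_{i=0}^r\Sigma(t_i,t_{i+1})}{\prod_{i=1}^r\gamma b_{t_i}}\in(0,\infty].$$

*Then $U:=\min_T\Psi(T)\le n^q$.*

*Proof.* We first show that $(1+s^p)(1+t^p)\le2$ when $s,t\ge0$ and $s+t=1$. Equality holds at $s=0$ and $s=1/2$. In between, the derivative in $s$ has the sign of $t^{1-p}+t-s^{1-p}-s$. This function is concave, is negative near $0$, and vanishes at $1/2$. So the product has no interior maximum, which proves the inequality. It follows that

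$$1-s^q-t^q\ge(st)^p\ge(st)^q/\gamma.$$

We argue by induction, the case $n=1$ being trivial. For an index $i$, let $U_-$ and $U_+$ be the minima for the sequences on its two sides. Then

$$U\le\frac{U_-U_+}{\gamma b_i}\le\frac{i^q(n-i)^q}{\gamma b_i}.$$

Thus the positive continuous function $b\mapsto U$ tends to zero at infinity, and we may assume that $b$ maximizes it.

Call $T$ *tight* if $\Psi(T)=U$. Every index $i$ lies in some tight set, since otherwise a small increase of $b_i$ would increase $U$. In particular, all $b_i$ are positive. No index lies in every tight set, since otherwise a small decrease of $b_i$ would increase $U$.

Inserting $i$ into $T$ multiplies $\Psi$ by $xy/(\gamma b_i(x+b_i+y))$, where $x,y$ are the two adjacent values of $\Sigma$. This factor is strictly increasing in $x$ and $y$. Hence

$$\Psi(T\cup T')\,\Psi(T\cap T')\le\Psi(T)\,\Psi(T'),$$

with strict inequality if $T,T'$ are nonempty and disjoint. So tight sets are closed under intersection, and $\emptyset$ is tight. Moreover, any two nonempty tight sets meet. They therefore all contain one minimal nonempty tight set $T_0$.

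Suppose $T_0$ contains distinct $i,j$, with $b_i\le b_j$. Replace these values by $b_i-\varepsilon$ and $b_j+\varepsilon+\varepsilon^3$. For small $\varepsilon>0$, their sum increases and their product decreases. Then $\Psi$ increases on every tight set, contradicting maximality. Thus $T_0=\{i\}$.

Tightness of $\{i\}$ forces $U_-=\Sigma(0,i)$ and $U_+=\Sigma(i,n)$. Tightness of $\emptyset$ then gives $U\le i^q+b_i+(n-i)^q$. If $U>n^q$, the scalar inequality yields $\gamma b_i>i^q(n-i)^q/n^q$. This implies $U<n^q$, a contradiction. ∎

The second lemma restates the descent property of the silver stepsizes [1], in the composable form developed in [6, 17]. Let $\pi_0=(1)$. Form $\pi_{i+1}$ by concatenating two copies of $\pi_i$ and adding $\rho^{i-1}$ to the last entry of the first copy. Then $\pi_i$ has $2^i$ entries, ends with $1$, and sums to $\rho^i$.

**Lemma 9.** *Let $f$ be convex with a $1$-Lipschitz gradient. There is a convex function $\tilde f:\mathcal H\to\mathbb R\cup\{+\infty\}$, equal to $f$ on $\operatorname{argmin}f$, with the following property. If $y$ is obtained from $x_0$ by gradient steps of sizes $\pi_i$, and $U=\rho^i$, then $f(y)\le\tilde f(y)<\infty$ and, for all $x$,*

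$$U\big(\tilde f(y)-\tilde f(x)\big)+\tfrac12\|y-x\|^2+\tfrac12U^2\|\nabla f(y)\|^2\le\tfrac12\|x_0-x\|^2.\tag{14}$$

*Proof.* Define

$$\ell_x(v)=f(x)+\tfrac12\|\nabla f(x)\|^2+\langle\nabla f(x),v-x\rangle,\qquad\tilde f=\sup_x\ell_x.$$

The standard inequality

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2$$

says that $\tilde f=\ell_{x'}$ at the point $x'-\nabla f(x')$. With the descent lemma, this gives all the assertions except (14).

For a block with steps $h_k$, points $x_k$ and last gradient $g$, put $A=\sum h_k\ell_{x_k}\le U\tilde f$. We show that, for all $x$,

$$A(x)+\tfrac12\|x-x_0\|^2\ge U\tilde f(y)+\tfrac12\|x-y\|^2+\tfrac12U^2\|g\|^2.\tag{15}$$

This implies (14), because a unit gradient step does not increase the gradient norm. For $\pi_0$, (15) is an identity.

For $\pi_{i+1}$, let $(A,y,g)$ describe the first copy of $\pi_i$. The second copy, described by $(A',y',g')$, starts from $y-bg$, where $b=U/\rho$. The affine function of the whole block is

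$$A+b\big(\tilde f(y)+\langle g,\cdot-y\rangle\big)+A'.$$

Put $\Delta=\tilde f(y)-\tilde f(y')$. After adding the two instances of (15) and completing the square, it remains to prove

$$(3U+b)\|g'\|^2\le2\Delta+(U-b)\|g\|^2.\tag{16}$$

Apply (15) for the second copy at $x=y$ and at $x=y'$, and add. Using $A'\le U\tilde f$ and $\langle g,y'-y\rangle\le-\Delta$, we get

$$U^2\|g'\|^2\le(U-b)\Delta+b^2\|g\|^2.$$

Since $b^2+2Ub=U^2$, multiplying by $(3U+b)/U^2$ gives (16). ∎

## References

[1] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, *Math. Program.* (2025).

[2] H. Attouch, R. I. Boţ, D.-K. Nguyen, Fast convex optimization via time scale and averaging of the steepest descent, arXiv:2208.08260.

[3] H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* 128 (1996).

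[4] A. C. Bagy, Z. Chbani, H. Riahi, Strong convergence towards the minimum norm solution via temporal scaling and Tikhonov approximation of a first-order dynamical system, arXiv:2404.00038.

[5] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

[6] B. Grimmer, K. Shu, A. L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.

[7] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.* 2 (1992).

[8] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015).

[9] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[10] M. Jung, H. Cho, C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, arXiv:2609.04032.

[11] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, *Advances in Neural Information Processing Systems* 28 (2015).

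[12] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[13] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983).

[15] K. Ushiyama, S. Sato, T. Matsuo, Essential convergence rate of ordinary differential equations appearing in optimization, arXiv:2206.02599.

[16] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

[17] Z. Zhang, R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, arXiv:2410.12395.
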